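# Model Selection Consistency of Lasso with Few Irrepresentable Sign Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a linear model with a deterministic design, $q$ fixed nonzero coefficients of unknown signs, and i.i.d. noise of finite variance. Suppose that the lasso, with tuning allowed to depend on the coefficients or the data, consistently selects the true support for every coefficient vector. For what fraction of the $2^q$ sign patterns must the weak irrepresentable condition hold? For normalized designs whose relevant Gram matrix has smallest eigenvalue $\gg n^{-1/2}$, we show that the least possible fraction lies between $\rho_q/(1+\rho_q)$ and $\rho_q$, where $\rho_q=2^{1-q}\binom{q}{\lfloor q/2\rfloor}\sim\sqrt{8/(\pi q)}$. In the designs attaining $\rho_q$, that eigenvalue tends to zero arbitrarily slowly, and the support is found at the cost of some wrong signs. For a fixed nonsingular Gram matrix, the condition is necessary for all patterns exactly when $q\le3$, and for large $q$ it can fail for nearly half of them.

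**Keywords** Lasso, Model selection, Irrepresentable condition

**2000 MR Subject Classification** 62J05, 62J07

## 1 Introduction

The lasso of Tibshirani [11] estimates the coefficients of the linear model $y_n=X_n\beta_n+\epsilon_n$ by
$$
\widehat\beta_n(\lambda)\in\operatorname*{argmin}_b\Big\{\tfrac12\|y_n-X_nb\|_2^2+\lambda\|b\|_1\Big\}.
$$
It is model selection consistent if its support equals that of $\beta_n$ with probability tending to one. It is sign consistent if the signs agree as well.

Sign consistency is governed by the irrepresentable condition [7, 15, 16]. Its weak form is $\|C_{21}C_{11}^{-1}s\|_\infty\le1$, where $s$ is the true sign pattern and $C_{11},C_{21}$ are blocks of the Gram matrix. If it fails and the noise is symmetric, the signs are recovered with probability at most $1/2$, at a given $\lambda$ [9, 13] or anywhere on the path [2]. A population version is given in [5]. Accordingly, Tardivel and Bogdan [9] assess a design by the fraction of sign patterns that satisfy the condition.

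Less is known about the support alone. Zhao and Yu [15] require correct signs in their necessity result in order to exclude solutions with the right zeros and reversed signs. Van de Geer and Bühlmann [12, Lemma 6.2] exclude such solutions by assuming that the coefficients are large relative to $\lambda$. Without such a restriction, Zou [16, Theorem 1] shows in fixed dimension that the condition must hold for *some* sign pattern. This leaves a wide gap, since one lasso path can visit exponentially many patterns [6].

Yang and Yang [14] seek model selection consistency beyond the irrepresentable condition when the signs are unknown, the noise has finite variance, and the number $q$ of relevant variables is fixed. Their conditions, as stated, do not suffice (see Example 1). We determine how far their aim can be achieved. Let $\rho$ be the fraction of sign patterns satisfying the weak condition, and put
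$$
\rho_q=2^{1-q}\binom{q}{\lfloor q/2\rfloor}\sim\sqrt{\frac8{\pi q}} .
$$
We keep the coefficients fixed, normalize the columns, assume that the smallest eigenvalue $\Lambda_n$ of $C_{11}$ satisfies $\sqrt n\,\Lambda_n\to\infty$, and let the tuning depend on the coefficients or the data.

Our first result is that consistency for every coefficient vector forces $\rho\ge\rho_q/(1+\rho_q)$. Our second is a design with $\rho=\rho_q$ on which the lasso is consistent for every coefficient vector. It has one irrelevant variable, and $\Lambda_n\to0$ as slowly as desired. A fixed Gram matrix does the same outside a set of coefficient vectors of arbitrarily small probability. Our third result concerns a fixed nonsingular Gram matrix with no exceptional set. Then $\rho=1$ is necessary if and only if $q\le3$, and $\rho\le1/2+o(1)$ is possible as $q\to\infty$.

Section 2 gives the setting and the general bound. Section 3 constructs the designs, and Section 4 works out three small examples. The general bound is proved in Section 5.

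## 2 Data Setting, Notations and Conditions

The design $X_n$ is a deterministic $n\times p_n$ matrix, with no restriction on $p_n>q$. The coefficient vector is $\beta_n=(\beta',0')'$, where $\beta\in\mathbb R_*^q=(\mathbb R\setminus\{0\})^q$ does not depend on $n$. The true model is $S=\{1,\dots,q\}$. The errors are i.i.d. from a fixed law with mean $0$ and variance $\sigma^2\in(0,\infty)$.

Let $X_n(1)$ and $X_n(2)$ hold the relevant and irrelevant columns, and partition $C_n=X_n'X_n/n$ accordingly. Let $\Lambda_n$ be the smallest eigenvalue of $C_{11,n}$, and let $A_n=C_{11,n}^{-1}$. We use two conditions.

**(A1)** The diagonal entries of $C_n$ are at most $1$.

**(A2)** $\sqrt n\,\Lambda_n\to\infty$.

For $s\in\{\pm1\}^q$ define
$$
\theta_n(s)=\|C_{21,n}A_ns\|_\infty,\qquad
\mathcal I=\{s:\liminf_n\theta_n(s)\le1\},\qquad
\rho=2^{-q}|\mathcal I|.
$$

We call $\beta$ *selectable* if
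$$
P(\text{for some }\lambda>0,\text{ some lasso solution has support }S)\to1 .
$$
Consistency of any tuning rule implies this property. Let $\mathcal B$ be the set of selectable vectors. It is a Borel set, because the event above is semialgebraic in $(\beta,\epsilon_n)$. We call $\beta$ *strongly selectable* if, for some deterministic sequence $\lambda_n$ that may depend on $\beta$, the solution is unique and has support $S$ with probability tending to one. Our lower bounds assume only the first property, and our constructions have the second.

Let $H_n$ be the projection onto the columns of $X_n(1)$, and put
$$
b_n=\beta+A_nX_n(1)'\epsilon_n/n,\qquad \xi_n=X_n(2)'(I-H_n)\epsilon_n/n .
$$
Under (A1),
$$
E\|b_n-\beta\|_2^2\le\frac{q\sigma^2}{n\Lambda_n},\qquad E\xi_{j,n}^2\le\frac{\sigma^2}n. \tag{2.1}
$$
By the Karush–Kuhn–Tucker conditions, the lasso at $\lambda=nt$ has a solution with sign vector $(s,0)$ if and only if
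$$
s_i(b_n-tA_ns)_i>0\quad(i\le q),\qquad \|C_{21,n}A_ns+\xi_n/t\|_\infty\le1. \tag{2.2}
$$
For a positive definite matrix $A$, define
$$
K(A,s)=\{b\in\mathbb R^q:\ \text{for some }t\ge0,\ s_i(b-tAs)_i\ge0\text{ for all }i\}.
$$
This is the closed convex cone generated by $As$ and $s_1e_1,\dots,s_qe_q$, where $e_i$ are the coordinate vectors. We say that $b$ *reaches $s$ under $A$* if the inequalities hold strictly for some $t>0$. Multiplying $A$ by a positive number changes neither notion. If $b$ reaches $s$, then $-b$ reaches $-s$.

**Theorem 2.1** *Assume (A1) and (A2).*

*(a) If $\beta$ is selectable, then $\mathcal I\neq\emptyset$ and the distance from $\beta$ to $\bigcup_{s\in\mathcal I}K(A_n,s)$ tends to zero.*

*(b) Let $\mu$ be the law of $q$ independent variables with a common even log-concave density $f$. Then*
$$
\mu(\mathcal B)\le G\rho,
$$
*where $G$ may be taken as follows.*

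- *(i) $G=1+1/\rho_q$ if $f$ is uniform on an interval.*
- *(ii) $G=(1+o(1))\sqrt{\pi q/8}$ if $f$ is differentiable at $0$, for instance Gaussian. The $o(1)$ term depends only on $f$ and $q$, and vanishes as $q\to\infty$.*
- *(iii) $G=(1+\sqrt\kappa)^2/(4\sqrt\kappa)$ if every $C_{11,n}$ has condition number at most $\kappa$.*

**Remark 2.1** Under $\mu$, the true signs belong to $\mathcal I$ with probability $\rho$. So $G$ bounds the gain from ignoring the signs and tuning optimally. Theorem 3.1(b) below shows that $G$ cannot be smaller than $1/\rho_q$ in (i) or (ii), even for fixed Gram matrices. Thus (i) is sharp to within an additive $1$, and the constant in (ii) is exact. By (iii), a large gain requires collinear relevant variables.

**Remark 2.2** The theorem also holds along any subsequence, with the same proof. It may therefore be applied along a subsequence on which every $\theta_n(s)$ converges in $[0,\infty]$.

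## 3 Model Selection Consistency

Our designs have a common form. Choose a positive definite $C_{11}$ with diagonal at most $1$, and vectors $w_1,\dots,w_d\in\mathbb R^q$ with $w_j'C_{11}w_j<1$. For $n\ge q+d$, take $X_n(1)$ with $X_n(1)'X_n(1)/n=C_{11}$ and set
$$
X_{q+j}=X_n(1)w_j+(1-w_j'C_{11}w_j)^{1/2}\,\omega_j. \tag{3.1}
$$
Here the $\omega_j$ have length $\sqrt n$ and are orthogonal to one another and to $X_n(1)$. Then (A1) holds, $C_n$ is positive definite, the lasso solution is unique, and
$$
\theta_n(s)=\theta(s):=\max_j|w_j's| .
$$
The matrix $C_{11}$ may depend on $n$, but the $w_j$ will not.

**Lemma 3.1** *In a design (3.1), suppose that $\theta(s)<1$ and that deterministic numbers $t_n>0$ satisfy*
$$
\sqrt n\,t_n\to\infty,\qquad \sqrt{n\Lambda_n}\,\min_i s_i(\beta-t_nA_ns)_i\to\infty .
$$
*Then $\beta$ is strongly selectable with $\lambda_n=nt_n$. In particular, this holds if $C_{11}$ is fixed and $\beta$ reaches $s$ under $C_{11}^{-1}$.*

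**Proof.** By (2.1), $b_n-\beta=O_P((n\Lambda_n)^{-1/2})$ and $\xi_n/t_n=o_P(1)$. Hence (2.2) holds with probability tending to one. ∎

### 3.1 General design setting

We use the correlation matrix of the dummy variables of a nearly balanced factor, perturbed to be nonsingular. At a suitable $\lambda$, the lasso then subtracts approximately the median of $\beta$ from every coefficient. The resulting signs are balanced, whatever the true signs are.

**Theorem 3.1** *Let $q\ge3$, and let $2m+1$ be the largest odd integer not exceeding $q$. There are designs with $p_n=q+1$, positive definite $C_n$ with unit diagonal, and*
$$
\theta_n(s)=\tfrac12|s_1+\dots+s_{2m+1}|,\qquad \rho=\rho_q,
$$
*that can be chosen to have either of the following properties.*

*(a) Every $\beta\in\mathbb R_*^q$ is strongly selectable. For large $n$, $\Lambda_n$ equals any prescribed sequence with $\Lambda_n\to0$ and $\sqrt n\,\Lambda_n\to\infty$.*

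*(b) The matrix $C_n$ does not depend on $n$, and all $\beta$ in a set of $\mu$-measure at least $1-\delta$ are strongly selectable. Here $\delta>0$ and the probability measure $\mu$ on $\mathbb R^q_*$ are arbitrary but given in advance.*

**Proof.** First let $q=2m+1$. For small $h>0$ put
$$
\nu_i=\frac1q+(i-m-1)h,\qquad u_i=\sqrt{\nu_i(1-\nu_i)} .
$$
Let $R_{ii}=1$ and $R_{ij}=-\nu_i\nu_j/(u_iu_j)$ for $i\neq j$. Since $\sum_i\nu_i=1$, we have $Ru=0$. As $h\to0$,
$$
R\to\frac q{q-1}\Big(I-\frac{\mathbf 1\mathbf 1'}q\Big),
$$
so the other eigenvalues of $R$ tend to $q/(q-1)$. The matrix $C(h)=(1-h^2)R+h^2I$ therefore has unit diagonal and smallest eigenvalue $h^2$, and
$$
C(h)^{-1}=\frac{uu'}{h^2\|u\|_2^2}+O(1). \tag{3.2}
$$
Use (3.1) with $C_{11}=C(h)$ and the single vector $w=\mathbf 1/2$. This is allowed because $w'C(h)w\to0$. Then $\mathcal I=\{s:|\mathbf 1's|=1\}$, so $\rho=\rho_q$, and $\theta=1/2$ on $\mathcal I$.

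Fix $\beta\in\mathbb R_*^q$. Its median $M$ is one of its entries, so $M\ne0$. By symmetry we may assume $M>0$. List the indices in increasing order of $\beta_i$, placing the larger index first in a tie. Put $s_i=-1$ for the first $m$ indices and $s_i=1$ for the others, so that $\mathbf 1's=1$. Let $j$ be the index in position $m+1$. Then $\beta_j=M$, and an index with $\beta_i=M$ has $s_i=1$ exactly when $i\le j$.

Let $u_0=\sqrt{q-1}/q$ and $\gamma=(1-2/q)/(2u_0^2)>0$. Taylor expansion gives
$$
u_i=u_0\{1+\gamma(i-m-1)h\}+O(h^2).
$$
By (3.2),
$$
(C(h)^{-1}s)_i=N_h\{1+\gamma(i-m-1)h+O(h^2)\},\qquad
N_h=\frac{u_0\,u's}{h^2\|u\|_2^2}\sim\frac1{qh^2}.
$$
Choose $t(h)=M\{1-\gamma(j-m-\frac12)h\}/N_h$, so that $t(h)\sim qMh^2$. Then
$$
\big(\beta-t(h)C(h)^{-1}s\big)_i=\beta_i-M+M\gamma\big(j-i+\tfrac12\big)h+O(h^2).
$$
For small $h$, the sign of this quantity is decided by $\beta_i-M$ if $\beta_i\ne M$, and by the term of order $h$ otherwise. In both cases it is $s_i$, and
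$$
\min_i s_i\big(\beta-t(h)C(h)^{-1}s\big)_i\ge M\gamma h/4. \tag{3.3}
$$

If $q=2m+2$, use this design for the first $2m+1$ relevant variables. Add a relevant column of length $\sqrt n$ orthogonal to all other columns, and take $s_q=\operatorname{sign}\beta_q$. The new coordinate has margin $|\beta_q|-t(h)$, so (3.3) persists. Also $\rho=\rho_{2m+1}=\rho_{2m+2}$.

For (a), take $h=\sqrt{\Lambda_n}$. Both quantities in Lemma 3.1 are then at least a positive constant times $\sqrt n\,\Lambda_n$.

For (b), let $B_h$ be the open set of vectors that reach a member of $\mathcal I$ in the design with parameter $h$. By (3.3), each $\beta\in\mathbb R^q_*$ lies in $B_h$ for all small $h$, so $\mu(B_h)\to1$. Fix $h$ with $\mu(B_h)\ge1-\delta$ and apply Lemma 3.1. ∎

**Corollary 3.1** *Among designs satisfying (A1) and (A2) for which every $\beta\in\mathbb R_*^q$ is selectable, the least value $\rho_q^*$ of $\rho$ satisfies*
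$$
\frac{\rho_q}{1+\rho_q}\le\rho_q^*\le\rho_q .
$$
*In particular, $\rho_q^*=\sqrt{8/(\pi q)}+O(1/q)$.*

**Proof.** The lower bound is Theorem 2.1(b)(i) with $\mu(\mathcal B)=1$. The upper bound is Theorem 3.1(a) for $q\ge3$. For $q\le2$ we have $\rho_q=1$, and an orthogonal design suffices. ∎

### 3.2 Fixed Gram matrix setting

Theorem 3.1(b) leaves out some vectors with near ties at the median. Whether a fixed design with $\rho<1$ can handle every vector depends on $q$.

**Theorem 3.2**

*(a) Let $q\le3$. If (A1) holds, $\inf_n\Lambda_n>0$, and every $\beta\in\mathbb R_*^q$ is selectable, then $\rho=1$.*

*(b) For each $q\ge4$ there is a fixed positive definite Gram matrix satisfying (A1) for which every $\beta\in\mathbb R^q_*$ is strongly selectable, while*
$$
\max_s\theta(s)\ge\frac{3q-5}{q+2}>1,\qquad \rho=\frac12+O(q^{-1/2}).
$$

*(c) For all large $q$ there is a fixed positive definite Gram matrix with unit diagonal for which every $\beta\in\mathbb R^q_*$ is strongly selectable and $\rho\le1/2+o(1)$.*

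Ties are handled by the next lemma. Its proof uses the idea of Tarski's fixed point theorem [10] on a finite chain.

**Lemma 3.2** *Let $v\in\{\pm1\}^q$, $J=\{i:v_i=1\}$ and $1\le r<|J|$. Let $L$ consist of the patterns obtained from $v$ by reversing exactly $r$ entries in $J$. Suppose that $u,x\in\mathbb R^q$ satisfy the following.*

- *All entries of $u$ are positive, and the numbers $u's$, $s\in L$, are positive and distinct.*
- *$x_i=1$ for $i\in J$, and the common value of $x's$, $s\in L$, is negative.*

*Then for every sufficiently small $\delta>0$, and every positive definite $A$ close enough to $A_0=uu'+\delta xx'$, each $\beta$ with sign pattern $v$ reaches a member of $L$ under $A$.*

**Proof.** List $L$ as $s^1,\dots,s^N$ in increasing order of $u's$. Let $D_k\subset J$ be the set reversed in $s^k$. Comparing sets that differ by one exchange shows that the $u_i$, $i\in J$, are distinct. We have
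$$
A_0s^k=(u's^k)(u-\vartheta_kx),\qquad \vartheta_k=\frac{\delta|x's^k|}{u's^k},
$$
and $\vartheta_k$ is strictly decreasing in $k$. If $u_i<u_j$, the ratio $(u_j-\vartheta)/(u_i-\vartheta)$ is strictly increasing for $\vartheta<u_i$. So for small $\delta$, the matrix $A=A_0$ has two properties:

1. Every entry of every $As^k$ is positive.
2. If $i,j\in J$ and $u_i<u_j$, then $(As^k)_j/(As^k)_i$ is strictly decreasing in $k$.

These are finitely many strict inequalities that do not involve $\beta$. They therefore hold for all $A$ near $A_0$.

Fix such an $A$ and a vector $\beta$ with signs $v$. For $i\in J$ put $g_i^k=\beta_i/(As^k)_i>0$, and define the nonempty sets
$$
\mathcal M_k=\Big\{l:\ \max_{i\in D_l}g_i^k\le\min_{i\in J\setminus D_l}g_i^k\Big\}.
$$
We claim that $\max\mathcal M_k\le\min\mathcal M_{k+1}$. Let $l\in\mathcal M_k$ and $l'\in\mathcal M_{k+1}$. For $j\in D_l\setminus D_{l'}$ and $i\in D_{l'}\setminus D_l$,
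$$
\frac{(As^{k+1})_j}{(As^{k+1})_i}\le\frac{\beta_j}{\beta_i}\le\frac{(As^k)_j}{(As^k)_i}.
$$
Property 2 then rules out $u_j<u_i$. Since $|D_l|=|D_{l'}|$, we get $\sum_{D_{l'}}u_i\le\sum_{D_l}u_i$. Thus $u's^{l}\le u's^{l'}$, which proves the claim.

Let $k$ be the least index with $\max\mathcal M_k\le k$. It exists because $N$ qualifies. If $k>1$, then $\min\mathcal M_k\ge\max\mathcal M_{k-1}\ge k$. Hence $\mathcal M_k=\{k\}$, and this also holds if $k=1$. It follows that
$$
\max_{i\in D_k}g_i^k<\min_{i\in J\setminus D_k}g_i^k ,
$$
since exchanging two tied indices would give a second member of $\mathcal M_k$.

Take $t$ strictly between these two numbers. Then $\beta-tAs^k$ is negative on $D_k$ and positive on $J\setminus D_k$. It is negative outside $J$ by Property 1. So $\beta$ reaches $s^k$. ∎

**Proof of Theorem 3.2.** (a) Pass to a subsequence on which $A_n$ converges to a positive definite matrix $A$. By Theorem 2.1(a), each $\beta\in\mathbb R^q_*$ is, along a further subsequence, a limit of points $z_n\in K(A_n,s)$ with one fixed $s\in\mathcal I$. The corresponding parameters satisfy $0\le t_n\le s'z_n/(s'A_ns)$, so they are bounded. Taking limits gives $\beta\in K(A,s)$.

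It now suffices to find, for each pattern $v$, a vector $\beta\in\mathbb R^q_*$ lying in no $K(A,s)$ with $s\ne v$. After changing the signs of the variables we may assume $v=\mathbf 1$. Put $a=A\mathbf 1$ and $J=\{i:a_i>0\}$. This set is nonempty because $\mathbf 1'A\mathbf 1>0$.

If $|J|=q$, take $\beta=a$, and suppose that $\beta\in K(A,s)$ with parameter $t$. If $t=0$, then $s=\mathbf 1$. If $t>0$, both $\beta-tAs$ and $(1-t)_+a$ satisfy the optimality conditions for the strictly convex function
$$
b\mapsto\tfrac12(b-\beta)'A^{-1}(b-\beta)+t\|b\|_1 .
$$
They are therefore equal. This gives $ts=\min(t,1)\mathbf 1$, so again $s=\mathbf 1$.

Otherwise $|J|\le2$. Take $\beta=\mathbf 1_J+\delta\mathbf 1$ with $\delta>0$ small, where $\mathbf 1_J$ is the indicator vector of $J$. Let $s\ne\mathbf 1$ and $D=\{i:s_i=-1\}$. If $D\cap J=\emptyset$, then
$$
\sum_{i\in D}(As)_i=\sum_{i\in D}a_i-2\,\mathbf 1_D'A\mathbf 1_D<0 .
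$$
But $\beta\in K(A,s)$ would require $0<\beta_i\le t(As)_i$ for all $i\in D$, a contradiction. If $D\cap J\neq\emptyset$, then $s'\mathbf 1_J\le0$, whereas every generator of $K(A,s)$ has positive inner product with $s$. So $\mathbf 1_J$ lies outside this closed cone, and so does $\beta$ for small $\delta$.

(b) Write $Y(s)=s_2+\dots+s_q$, and let $c\in\{1,2\}$ have the parity of $q-1$. Put
$$
V=\{v:v_1=-1,\ Y(v)\ge3\},\qquad L^*=\{s:s_1=-1,\ Y(s)=c\}.
$$
The set $L^*$ is disjoint from $V\cup(-V)$. Take $x=(3,1,\dots,1)'$. Take $u$ near $(\frac12,1,\dots,1)'$ with all $2^q$ numbers $u's$ distinct. Then $u's>0>x's$ on $L^*$.

Lemma 3.2 applies to each $v\in V$ with $r=(Y(v)-c)/2$, and its set $L$ lies in $L^*$. Since $V$ is finite, one $\delta$ and one neighborhood of $A_0$ serve for all $v\in V$. Let $C_{11}=(I+A_0/\tau)^{-1}$ with $\tau>0$ small. Then $C_{11}\preceq I$, and $\tau C_{11}^{-1}$ lies in that neighborhood.

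In (3.1) use the vectors $v/(q-1)$, $v\in V$, together with
$$
w_0=(3-q,2,\dots,2)'/(q+2).
$$
All of them have Euclidean norm less than $1$. On $V\cup(-V)$ we have $\theta\ge q/(q-1)$. Any other $s$ satisfies $|v's|\le q-2$ for all $v\in V$. Replacing such an $s$ by $-s$ if necessary, we have $s_1=-1$ and $1-q\le Y(s)\le2$, so $|w_0's|\le(q+1)/(q+2)$. Thus $\mathcal I$ is the complement of $V\cup(-V)$, and $\theta<1$ on $\mathcal I$.

A vector with signs in $\mathcal I$ reaches its own pattern for small $t$. A vector with signs in $\pm V$ reaches a member of $\pm L^*\subset\mathcal I$. By Lemma 3.1, every $\beta\in\mathbb R^q_*$ is strongly selectable. Finally, $w_0's=(3q-5)/(q+2)$ at $s=(-1,1,\dots,1)'$, and for a uniformly random pattern $s$,
$$
\rho=P(Y(s)\le2)=\tfrac12+O(q^{-1/2}).
$$

(c) Let $m=\lfloor q^{1/3}\rfloor\ge3$ and $Z(s)=s_1+\dots+s_m$. Let $c\in\{1,2\}$ have the parity of $q$, and now put
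$$
V=\{v:Z(v)\le-3,\ \mathbf 1'v>0\},\qquad L^*=\{s:Z(s)\le-3,\ \mathbf 1's=-c\}.
$$
Again $L^*$ is disjoint from $V\cup(-V)$. Let $u^0$ have its first $m$ entries equal to $1$ and the others equal to $4$. On $L^*$ we have $(u^0)'s=-4c-3Z(s)\ge1$. Take $x=\mathbf 1$, and take $u$ near $u^0$ with all $u's$ distinct. Lemma 3.2 applies to each $v\in V$ with $r=(\mathbf 1'v+c)/2$ and $L\subset L^*$.

We need a matrix with unit diagonal whose inverse is nearly proportional to $A_0$. Let $z_1^0,\dots,z_m^0$ and $z_{m+1}^0,\dots,z_q^0$ be unit vectors forming two centered regular simplices in orthogonal subspaces of $\mathbb R^{q-2}$. On the product of $q$ unit spheres consider
$$
F_u(z)=\Big(\sum_iz_i,\ \sum_iu_iz_i\Big).
$$
The map $F_{u^0}$ is an invertible linear transform of the pair of group sums, and it vanishes at $z^0$. Each group contains two nonparallel vectors, whose tangent spaces together span $\mathbb R^{q-2}$. So the differential of $F_{u^0}$ at $z^0$ is onto. By the implicit function theorem, for $u$ close enough to $u^0$ there is a zero $z$ of $F_u$ close to $z^0$.

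The Gram matrix $R=(z_i'z_j)$ has unit diagonal and satisfies $R\mathbf 1=Ru=0$. By continuity it has rank $q-2$ and largest eigenvalue less than $2$. Its kernel is therefore the range of $A_0$. Writing $^+$ for the Moore–Penrose inverse, put
$$
B_\tau=R+\tau A_0^+,\qquad \Delta_\tau=\operatorname{diag}(B_\tau),\qquad C_{11}=\Delta_\tau^{-1/2}B_\tau\Delta_\tau^{-1/2}.
$$
As $\tau\to0$ we have $\Delta_\tau\to I$, $C_{11}\to R$, and
$$
\tau C_{11}^{-1}=\Delta_\tau^{1/2}(A_0+\tau R^+)\Delta_\tau^{1/2}\to A_0 .
$$
Fix a small $\tau$, and use (3.1) with the vectors $w=v/(q-1)$, $v\in V$. They satisfy $w'C_{11}w<2q/(q-1)^2<1$. As in (b), $\mathcal I$ is the complement of $V\cup(-V)$ and every $\beta\in\mathbb R^q_*$ is strongly selectable. For a uniformly random pattern,
$$
P(s\in V)\ge P(Z(s)\le-3)\,P\Big(\sum_{i>m}s_i>m\Big)\to\tfrac14 .
$$
Hence $\rho\le1/2+o(1)$. ∎

**Remark 3.1** In all these designs the tuning can be chosen from the data. Among the supports $M$ on the lasso path, minimize $\mathrm{RSS}(M)+|M|\log n$, where $\mathrm{RSS}(M)$ is the residual sum of squares of least squares on $M$. For $M\supsetneq S$ we have $\mathrm{RSS}(S)-\mathrm{RSS}(M)=O_P(1)$. For $M\not\supset S$ we have $\mathrm{RSS}(M)-\mathrm{RSS}(S)=d_n+O_P(1+\sqrt{d_n})$, where $d_n$ is the squared distance from $X_n\beta_n$ to the span of the columns in $M$. By (3.1), $d_n$ is at least a positive constant times $n\Lambda_n\gg\log n$. So this rule selects $S$ with probability tending to one.

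**Remark 3.2** When the true pattern is outside $\mathcal I$, the selecting lasso solution has some wrong signs, and the coefficients must be refitted. For a fixed Gram matrix and every $\beta$, our results place the least value of $\rho$ between $\rho_q/(1+\rho_q)$ and $1/2+O(q^{-1/2})$. We have not determined its order in that setting.

## 4 Numerical Examples

The following examples are exact calculations for designs of the form (3.1).

**Example 1** Besides (A1), the design conditions of [14] require that the rows of $C_{21}$ have Euclidean norm bounded by a constant less than one, and that the canonical correlation between relevant and irrelevant variables be bounded likewise. Take $q=2$, $C_{11}=I$, $w_1=(0.6,0.6)'$ and $w_2=(0.6,-0.6)'$. The row norms are $\sqrt{0.72}$, and $C_n$ is fixed and positive definite, so these conditions hold.

However, $\theta(s)=1.2$ for every $s$, so by Theorem 2.1(a) no $\beta$ is selectable. The consistency statements of [14] therefore need a further assumption. The proof given there uses a specific, smaller bound on the row norms, and that bound implies $\max_s\theta(s)<1/2$.

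**Example 2** Let $q=3$, let $C_{11}$ have unit diagonal and off-diagonal entries $-0.45$, and let $w=\mathbf 1/2$. The irrelevant variable has correlation $0.05$ with each relevant one. For $\beta=(1,2,3)'$ the irrepresentable condition fails, since $\theta(\mathbf 1)=3/2$. For $s=(-1,1,1)'$,
$$
\theta(s)=\tfrac12,\qquad C_{11}^{-1}s=\tfrac1{29}(70,110,110)',\qquad \beta-\tfrac12C_{11}^{-1}s=\tfrac1{29}(-6,3,32)'.
$$
So $\lambda_n=n/2$ selects the true model consistently.

**Example 3** Here is an instance with the smallest $q$ allowed by Theorem 3.2. Let $u=(1,5,6,7)'$, $x=(2,1,1,1)'$, $v=(-1,1,1,1)'$ and
$$
C_{11}^{-1}=A=I+100(uu'+xx'),\qquad w=v/3 .
$$
Then $\theta(\pm v)=4/3$, and $\theta\le2/3$ at the other fourteen patterns. The two properties in the proof of Lemma 3.2, with $r=1$, can be read from the table.

| $s$ | $As$ | $(As)_3/(As)_2$ | $(As)_4/(As)_3$ |
|---|---|---|---|
| $(-1,1,1,-1)$ | $(99,1401,1701,1999)$ | 1.2141 | 1.1752 |
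| $(-1,1,-1,1)$ | $(299,2401,2899,3401)$ | 1.2074 | 1.1732 |
| $(-1,-1,1,1)$ | $(499,3399,4101,4801)$ | 1.2065 | 1.1707 |

Thus every $\beta\in\mathbb R_*^4$ is strongly selectable in this five-variable design.

## 5 Proof of Theorem 2.1

**Part (a).** Let $\beta$ be selectable. Put $v=\operatorname{sign}\beta$, $\beta_{\min}=\min_i|\beta_i|$ and $U_n=\bigcup_{s\in\mathcal I}K(A_n,s)$. By (2.1) and (A2), $b_n\to\beta$ in probability.

There is $\eta>0$ such that $\theta_n(s)\ge1+\eta$ for all $s\notin\mathcal I$ and all large $n$. For such $s$ and $n$, choose a coordinate $j$ attaining $\theta_n(s)$ and put
$$
\zeta_{n,s}=\xi_{j,n}\operatorname{sign}(C_{21,n}A_ns)_j .
$$
If (2.2) holds for this $s$ at some $t>0$, then
$$
\zeta_{n,s}\le-\eta t. \tag{5.1}
$$

Suppose first that $s\notin\mathcal I$ and $s\ne v$. On the event $\|b_n-\beta\|_\infty\le\beta_{\min}/2$, reversing a sign in (2.2) requires $t\|A_ns\|_\infty\ge\beta_{\min}/2$. Hence $t\ge\beta_{\min}\Lambda_n/(2\sqrt q)$. By (5.1), (2.1) and Chebyshev's inequality, the probability that $(s,0)$ occurs at any $t$ is at most $O(1/(n\Lambda_n^2))+o(1)$, which tends to zero.

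Suppose next that $v\notin\mathcal I$. By (5.1), the pattern $(v,0)$ cannot occur when $\zeta_{n,v}\ge0$. We show that this event has probability at least some $c_0\in(0,1)$ depending only on the noise law.

This is clear if $\zeta_{n,v}$ vanishes identically. Otherwise rescale it to $\zeta=\sum_ic_i\epsilon_i$ with $\sum_i c_i^2=1$. The Marcinkiewicz–Zygmund inequality [1, Section 10.3] states that $E|\sum Y_i|\ge c_*E(\sum Y_i^2)^{1/2}$ for independent centered integrable variables, with an absolute constant $c_*>0$. With Jensen's inequality it gives
$$
E|\zeta|\ge c_*E\sum_ic_i^2|\epsilon_i|=c_*E|\epsilon_1| .
$$
On the other hand, $E|\zeta|=2E\zeta_+\le2\sigma P(\zeta\ge0)^{1/2}$. This yields $c_0$.

Finally, a pattern in $\mathcal I$ can occur only if $b_n\in U_n$. The path therefore contains the support $S$ with probability at most
$$
P(b_n\in U_n)+1-c_0+o(1).
$$
Since $\beta$ is selectable, $\liminf_nP(b_n\in U_n)\ge c_0$. As $b_n\to\beta$ in probability, part (a) follows.

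**Part (b): reduction to one cone.** A point within $\ell_\infty$ distance $\delta$ of $K(A_n,s)$ belongs to $K(A_n,s)-\delta s$. By (a), for every $\delta>0$,
$$
\mathcal B\subset\liminf_n\ \bigcup_{s\in\mathcal I}\big(K(A_n,s)-\delta s\big).
$$
Translation by $\delta s$ changes the $\mu$-measure of any Borel set by at most $q\int|f(x+\delta)-f(x)|\,dx$, which tends to zero with $\delta$. By Fatou's lemma it suffices to prove
$$
g:=2^q\mu(K(A,s))\le G
$$
for every $s$ and every positive definite $A$, with condition number at most $\kappa$ in case (iii).

Since $K(A,s)$ is a cone, we may rescale $f$ so that $f(0)=1/2$. Let $Z_1,\dots,Z_q$ be independent with density $f$, and put $\psi(x)=2P(Z_1\ge x)$. The tail function of a log-concave density is log-concave [8]. As $\psi(0)=1$ and $\psi'(0)=-1$,
$$
\psi(x)\le e^{-x}\qquad(x\in\mathbb R). \tag{5.2}
$$

Put $a_i=s_i(As)_i$, so that $\sum_ia_i=s'As>0$. Since $f$ is even,
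$$
\mu(K(A,s))=P(\text{for some }t\ge0,\ Z_i\ge ta_i\text{ for all }i).
$$
Let $J=\{i:a_i\ge0\}$, $k=|J|$ and $l=q-k$. If $l=0$, then $g=1$ and we are done. Assume $l\ge1$, and rescale $A$ so that
$$
\sum_{i\in J}a_i=1,\qquad \alpha:=\sum_{i\notin J}|a_i|<1 .
$$

The event above requires $Z_i\ge0$ for all $i\in J$, which has probability $2^{-k}$. Condition on this. The largest $t$ permitted by the coordinates in $J$ is $T=\min_{a_i>0}Z_i/a_i$, and the event occurs exactly when $Z_i\ge Ta_i$ for all $i\notin J$. Under the conditional law, independence and log-concavity give
$$
P(T>t)=\prod_{i\in J}\psi(ta_i)\le\psi(t/k)^k,\qquad
g=E\prod_{i\notin J}\psi(Ta_i)\le E\,\psi(-\alpha T/l)^l . \tag{5.3}
$$

**Case (i).** Here $\psi(x)=(1-x)_+$ and $\psi(-x)\le1+x$ for $x\ge0$. By (5.3), $T$ is stochastically dominated by a variable with density $(1-t/k)^{k-1}$ on $[0,k]$. Substituting $t=qx-l$, we obtain
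$$
g\le\int_0^k\Big(1+\frac tl\Big)^l\Big(1-\frac tk\Big)^{k-1}dt
=\frac{q^q}{l^lk^{k-1}}\int_{l/q}^1x^l(1-x)^{k-1}dx
=\frac{P(B\le l)}{P(B=l)},
$$
where $B$ is binomial with parameters $q$ and $l/q$. The last step uses the identity
$$
P(B\le l)=k\binom ql\int_{l/q}^1x^l(1-x)^{k-1}dx .
$$
If the mean of a binomial law is an integer, it is also a median [4]. So $P(B<l)\le1/2$, and
$$
g\le1+\frac1{2P(B=l)} .
$$

Write $P(B=l)=q!\,q^{-q}\varphi(l)\varphi(q-l)$ with $\varphi(j)=j^j/j!$. The ratio $\varphi(j+1)/\varphi(j)=(1+1/j)^j$ increases in $j$. Hence $P(B=l)$ is smallest at $l=m:=\lfloor q/2\rfloor$, and
$$
P(B=l)\ge\binom qm\Big(\frac mq\Big)^m\Big(1-\frac mq\Big)^{q-m}\ge2^{-q}\binom qm=\frac{\rho_q}2 .
$$
Thus $g\le1+1/\rho_q$.

**Case (ii).** The function $H(x)=-\log\psi(x)-x$ is convex, takes values in $[0,\infty]$, and vanishes at $0$. Since $f$ is even and differentiable at $0$, we have $\psi(x)=1-x+o(x^2)$. Therefore
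$$
H(x)=x^2/2+o(x^2)\qquad(x\to0).
$$
Let $Q(t)=\psi(-t/l)^l$ for $t\ge0$. Then $0\le Q'\le Q$ almost everywhere, because $2f\le1\le\psi(-t/l)$. By (5.3),
$$
g\le EQ(T)\le1+\int_0^\infty Q(t)\psi(t/k)^k\,dt\le1+\sqrt q\int_0^\infty e^{-\Phi_q(y)}dy,
$$
where
$$
\Phi_q(y)=\min_{k+l=q,\ k,l\ge1}\big\{kH(y\sqrt q/k)+lH(-y\sqrt q/l)\big\}.
$$

By convexity, $jH(x/j)$ is nonincreasing in $j>0$. For fixed $\delta>0$, we may thus bound $\Phi_q$ from below by replacing $k$ and $l$ with $k+\delta q$ and $l+\delta q$. For fixed $y$, the arguments of $H$ then tend to zero uniformly in $k$, and
$$
\frac q{k+\delta q}+\frac q{l+\delta q}\ge\frac4{1+2\delta}.
$$
Letting $q\to\infty$ and then $\delta\to0$ gives $\liminf_q\Phi_q(y)\ge2y^2$.

Moreover $\Phi_q\ge0$, and for large $q$ and all $y\ge1$,
$$
\Phi_q(y)\ge qH(-y/\sqrt q)\ge yqH(-1/\sqrt q)\ge y/4 .
$$
The reverse Fatou lemma now gives
$$
\limsup_{q\to\infty}\int_0^\infty e^{-\Phi_q(y)}dy\le\int_0^\infty e^{-2y^2}dy=\sqrt{\pi/8}.
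$$
Since $\Phi_q$ depends only on $f$ and $q$, this proves (ii).

**Case (iii).** By (5.2) and (5.3), $P(T>t)\le e^{-t}$ and $g\le Ee^{\alpha T}\le1/(1-\alpha)$. The Kantorovich inequality [3, Section 7.4] states that
$$
(z'Az)(z'A^{-1}z)\le\frac{(\kappa+1)^2}{4\kappa}(z'z)^2 .
$$
With $z=A^{1/2}s$ it gives
$$
\frac{1+\alpha}{1-\alpha}=\frac{\|As\|_1}{s'As}\le\frac{\|s\|_2\|As\|_2}{s'As}\le\frac{\kappa+1}{2\sqrt\kappa}.
$$
Hence
$$
g\le\frac12\Big(1+\frac{\kappa+1}{2\sqrt\kappa}\Big)=\frac{(1+\sqrt\kappa)^2}{4\sqrt\kappa}.\qquad\blacksquare
$$
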